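\documentclass[oneside,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\ld}{\lambda}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}{\tfrac12}

\begin{document}

\begin{center}
{\LARGE\sc The Cost of Myopia under\\[1ex] Wealth-Dependent Risk Constraints}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\medskip

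\begin{quote}
{\bf Abstract:} An investor in an It\^o-process market faces a convex risk limit that tightens as wealth grows. Pirvu and \v Zitkovi\'c showed that, if the market coefficients are ergodic, projecting the Merton portfolio onto the current constraint set maximizes the long-run growth rate. For their constraints and a positive interest rate, we show without any ergodicity that the resulting wealth $X^*$ is optimal up to a constant factor: $\EE[X(T)/X^*(T)]\le C$ for every admissible wealth $X$ and every stopping time $T$. The constant does not depend on the drifts and volatilities of the stocks. For arbitrary convex risk functionals with a finite, locally Lipschitz, wealth-dependent budget, we determine exactly which budgets admit such a constant. For the budget $c+a/X$, produced by a dollar limit on a coherent risk measure, the best constant over all markets and risk functionals is $1+\log(1+a/(cx))$, where $x$ is the initial wealth.
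\end{quote}

\medskip
\noindent{\bf AMS Classification:} 91G10, 60H30, 60G44.

\section{Introduction}

A risk limit stated in dollars restricts the portfolio proportions of a rich investor more than those of a poor one. Today's investment therefore affects tomorrow's constraint, and the myopic rule, which maximizes the current growth rate of wealth, need not be optimal. This paper measures how much can be gained by deviating from it.

\subsection*{Existing research}
Growth-optimal investment originates with Kelly \cite{Kel} and Breiman \cite{Bre}. Without constraints, the growth-optimal wealth $X^*$ satisfies $\EE[X(T)/X^*(T)]\le1$ for all competitors $X$. This is the num\'eraire property; see Bell and Cover \cite{BC} and Long \cite{Lon}. Karatzas and Kardaras \cite{KK} extended it to semimartingale markets with convex constraints on the proportions. Their constraint sets may be random, but may not depend on the investor's wealth.

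Dynamically re-evaluated risk limits were introduced by Cuoco, He and Isaenko \cite{CHI} in a Black--Scholes market. The work closest to ours is that of Pirvu and \v Zitkovi\'c \cite{PZ}. They consider wealth-dependent limits on a function of the portfolio's rate of return and volatility, with value-at-risk (VaR), tail value-at-risk (TVaR) and limited expected loss (LEL) as examples. Under an ergodicity assumption, they prove that two strategies maximize $\liminf_t t^{-1}\log X(t)$. One is the myopic strategy. The other obeys, from the start, the constraint imposed on an infinitely rich investor. Their criterion does not detect subexponential factors, and their finite-horizon result covers only wealth-independent limits.

Moreno-Bromberg, Pirvu and R\'eveillac \cite{MPR} later treated power utility in It\^o markets; they discuss absolute limits in their Remark 2.6, but work with relative ones. Grossman and Vila \cite{GV} showed that a leverage limit can affect the optimal policy of a power-utility investor even while it is slack. Under drawdown constraints, Kardaras, Ob\l\'oj and Platen \cite{KOP} found that portfolios with the num\'eraire property depend on the horizon. We use their criterion, the expected relative return. We know of no earlier bound on this quantity for the myopic strategy under wealth-dependent risk limits.

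\subsection*{Our contributions}
Theorem \ref{thm:main} strengthens the main theorem of \cite{PZ} in three ways, keeping its assumption of a positive interest rate. Ergodicity is dropped. The error $o(t)$ in log-wealth is replaced by a constant, valid at all stopping times and in all markets. Finally, general convex risk functionals are allowed, provided that the budget stays away from zero and is $O(1/y)$ at small wealth $y$. The theorem also gives an integral test which shows that the two strategies of \cite{PZ} can differ by an unbounded factor.

Theorem \ref{thm:sharp} shows that, among finite budgets, these two conditions are necessary for a bound that is uniform over risk functionals. It also computes the best constant for a family of budgets. Theorem \ref{thm:var} gives explicit constants for VaR, TVaR and LEL. If the limit can bind, their excess over $1$ has the right order as the initial wealth tends to infinity.

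The two candidate strategies and the collinearity in Lemma \ref{lem:ray} come from \cite{PZ}. The use of a first-order condition to control a wealth ratio is standard \cite{KK}. The new step is to add to $X/X^*$ a concave function of $1/X^*$. The first-order condition that allows a poorer competitor to gain on $X^*$ also forces $1/X^*$ to drift downwards, and the added term makes the second effect pay for the first.

\subsection*{Organization of the paper and notation}
Section 2 describes the model and Section 3 states the results. Section 4 contains the proofs, apart from a lemma on stochastic equations which is left to the Appendix. We write $|\cdot|$ for the Euclidean norm and $\NN$ for the standard normal distribution function. The \emph{drift} of an It\^o process is its $dt$-coefficient.

\section{Model Description and Problem Formulation}

\subsection{The financial market}
Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. A bond pays a constant rate $r\ge0$. There are $n$ stocks, with progressively measurable excess rates of return $\mu(t)\in\R^n$ and volatility matrix $\sigma(t)\in\R^{n\times d}$ with independent rows. The Merton proportion and the market price of risk are
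\[
\zeta_M=(\sigma\sigma^T)^{-1}\mu,\qquad \ld=\sigma^T\zeta_M .
\]
We assume that $\ld$ has locally bounded paths. No distributional assumption is made.

\subsection{Trading strategies and wealth}
We identify a vector of proportions $\zeta$ with its exposure $\pi=\sigma^T\zeta$, which ranges over $E(t)=\operatorname{Range}\sigma^T(t)$. The portfolio's excess rate of return is then $\pi\cdot\ld$, and its volatility is $|\pi|$. A \emph{strategy} is a progressively measurable process $\pi(t)\in E(t)$ with locally square-integrable paths. Its wealth solves
\begin{equation}\label{eq:wealth}
dX^\pi=X^\pi\big((r+\pi\cdot\ld)\,dt+\pi\cdot dW\big),\qquad X^\pi(0)=x>0 .
\end{equation}
All investors start from the same $x$.

\subsection{Portfolio constraints}
\begin{definition}\label{def:con}
A \emph{risk functional} is a progressively measurable real random field $J(t,\pi)$, convex in $\pi$, such that $J(t,0)=0$ and $J(t,\ld(t))$ has locally bounded paths. A \emph{budget} is a nonincreasing function $b:(0,\infty)\to(0,\infty]$ such that $b\wedge N$ is locally Lipschitz for every $N$. Put $b(\infty)=\lim_{y\to\infty}b(y)$ and
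\[
K(t,y)=\{\pi\in E(t): J(t,\pi)\le b(y)\},\qquad y\in(0,\infty].
\]
A strategy is \emph{admissible} if $\pi(t)\in K(t,X^\pi(t))$ for almost every $t$, a.s.
\end{definition}

We single out two classes of constraints.

\smallskip
\noindent{\bf Class (S): two statistics.} Here $J(t,\pi)=f(\pi\cdot\ld(t),|\pi|)-f(0,0)$ and $b=h-f(0,0)$, so the constraint reads $f(\pi\cdot\ld,|\pi|)\le h(y)$. We require the following.
\begin{enumerate}
\item The function $f:\R\times[0,\infty)\to\R$ is continuous and convex, nonincreasing in its first variable and nondecreasing in its second. Moreover $f(0,0)<0$, and for some $\kappa_1>0$ and $\kappa_2,\kappa_3\ge0$,
\begin{equation}\label{eq:coercive}
f(u,v)\ge\kappa_1v^2-\kappa_2u-\kappa_3 .
\end{equation}
\item The function $h:(0,\infty)\to[0,\infty]$ is nonincreasing, $h(\infty)<\infty$, and each $h\wedge N$ is locally Lipschitz. On some interval $(0,x_0]$ it is constant, possibly equal to $+\infty$.
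\end{enumerate}
This class contains all the relative and absolute constraints of \cite{PZ}.

\smallskip
\noindent{\bf Class (G): general risk functionals.} Here $J$ is arbitrary, $b$ is finite, and
\begin{equation}\label{eq:G}
b(\infty)>0,\qquad \sup_{y\le1}y\,b(y)<\infty .
\end{equation}

\subsection{Examples of portfolio constraints}\label{sub:examples}
Let $r>0$. Fix a measurement horizon $\tau>0$, a dollar limit $a>0$ and a percentile $\alpha\in(0,1/2)$, and put $z=-\NN^{-1}(\alpha)>0$.

\subsubsection*{VaR, TVaR and LEL} By \cite[Appendix A]{PZ}, these limits correspond to
\begin{equation}\label{eq:three}
f(u,v)=-r\tau-\iota\tau u+w(\sqrt\tau\,v),\qquad h(y)=-\log\big[(1-a/y)^+\big].
\end{equation}
Here $\iota=1$ for VaR and TVaR, and $\iota=0$ for LEL. For VaR, $w(v)=zv+v^2/2$. For TVaR and LEL, $w(v)=\log\alpha-\log\NN(-z-v)$. In each case $w$ is convex and increasing. The Mills-ratio bounds $u\le\NN'(u)/\NN(-u)\le u+1$ for $u\ge0$ (see \cite{Bir}) give
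\begin{equation}\label{eq:w}
zv+\tot v^2\le w(v)\le(1+z)v+\tot v^2 .
\end{equation}
All three limits therefore belong to class (S).

\subsubsection*{Coherent risk measures} Let $\xi(t)$ be the vector of excess returns of the stocks over $[t,t+\tau]$. A buy-and-hold position earns $X(e^{r\tau}-1+\zeta\cdot\xi(t))$. Let $\rho_t$ be a conditional coherent risk measure, for instance expected shortfall under the true conditional law. Limiting the risk of the position to $a$ means that $\rho_t(\zeta\cdot\xi(t))\le b(X)$, where
\begin{equation}\label{eq:dollar}
b(y)=c+a/y
\end{equation}
and $c=e^{r\tau}-1$. This is in class (G) whenever the functional has the regularity required in Definition \ref{def:con}. Position limits that are affine in wealth, as in \cite{GV}, also have the form \eqref{eq:dollar}.

\subsection{The optimization problem}
Let $p(t,y)$ be the Euclidean projection of $\ld(t)$ onto the closed convex set $K(t,y)$. It maximizes the excess growth rate $q(t,\pi)=\pi\cdot\ld(t)-\tot|\pi|^2$ over that set. Put $g(t,y)=q(t,p(t,y))$. The \emph{myopic} and the \emph{limiting} strategies are
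\[
\pi^*(t)=p(t,X^*(t)),\qquad \pi^\infty(t)=p(t,\infty),
\]
where $X^*$ and $X^\infty$ denote their wealth processes. Lemma \ref{lem:exist} shows that $X^*$ is well defined. We want to bound $\EE[X^\pi(T)/X^*(T)]$ uniformly over admissible strategies, stopping times and markets.

\section{Main results}

\begin{theorem}\label{thm:main}
Let $r>0$, and let the constraint belong to class {\rm(S)} or {\rm(G)}. Then $\pi^*$ and $\pi^\infty$ are admissible, and the following statements hold.
\begin{enumerate}
\item {\bf Optimality up to a constant.} There is a finite $C(x)$ such that, for every admissible $\pi$, the ratio $X^\pi/X^*$ is dominated by a supermartingale with initial value at most $C(x)$. The ratio converges a.s.\ to a finite limit. For all stopping times $T\le\infty$ and all $L>0$,
\begin{equation}\label{eq:main}
\EE\Big[\frac{X^\pi(T)}{X^*(T)}\Big]\le C(x),\qquad
\EE\Big[\log\frac{X^\pi(T)}{X^*(T)}\Big]\le\log C(x),\qquad
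\PP\Big[\sup_{t\ge0}\frac{X^\pi(t)}{X^*(t)}\ge L\Big]\le\frac{C(x)}L .
\end{equation}
In class {\rm(S)}, the function $C$ is bounded and depends only on $(f,h,r)$. In class {\rm(G)}, it depends only on $b$. In both, $C(x)\to1$ as $x\to\infty$, and $C\equiv1$ if $b$ is constant.
\item {\bf Growth.} Let $\Gamma(t)=\int_0^t(r+g(u,\infty))\,du$. For every admissible $\pi$, a.s.,
\[
\limsup_{t\to\infty}\frac{\log X^\pi(t)}{\Gamma(t)}\le1
=\lim_{t\to\infty}\frac{\log X^*(t)}{\Gamma(t)}
=\lim_{t\to\infty}\frac{\log X^\infty(t)}{\Gamma(t)} .
\]
In class {\rm(S)}, $p(t,y)=\delta(|\ld(t)|,y)\ld(t)$, where
$\delta(v,y)=\max\{s\in[0,1]:f(sv^2,sv)\le h(y)\}$.
\item {\bf The limiting strategy.} If
\begin{equation}\label{eq:test}
\int^\infty\big(b(y)-b(\infty)\big)\frac{dy}y<\infty,
\end{equation}
then $X^*/X^\infty$ converges a.s.\ to a limit in $(0,\infty)$. If \eqref{eq:test} fails in class {\rm(S)}, then $X^*/X^\infty\to\infty$ a.s.\ in every constant-coefficient market with $f(|\ld|^2,|\ld|)>h(\infty)$.
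\end{enumerate}
\end{theorem}

For a finite budget $b$, let $\CC^*(b,x)$ be the supremum of $\EE[X^\pi(T)/X^*(T)]$ over all markets with $r\ge0$, all risk functionals, all admissible $\pi$ and all finite stopping times $T$. Define $\CC^\infty(b,x)$ in the same way with $X^\infty$ in place of $X^*$. Let $\LL^*(b,x)$ be the corresponding supremum of $\EE[\log(X^\pi(T)/X^*(T))]$.

\begin{theorem}\label{thm:sharp}
Let $b$ be a finite budget, and put $k_\theta(y)=\theta\big(b(\theta y)/b(y)-1\big)$.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:sandwich}
\sup_{0<\theta<1}\int_x^\infty k_\theta(y)\frac{dy}y\;\le\;\CC^*(b,x)-1\;\le\;\int_x^\infty\sup_{0<\theta<1}k_\theta(y)\,\frac{dy}y .
\end{equation}
Moreover, $\CC^*(b,x)$ is finite if and only if \eqref{eq:G} holds.
\item If $b(y)=c+ay^{-\gamma}$ with $a,c>0$ and $0<\gamma\le1$, then, with $0^0=1$,
\[
\CC^*(b,x)=1+(1-\gamma)^{(1-\gamma)/\gamma}\log\Big(1+\frac a{cx^\gamma}\Big).
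\]
\item For $b(y)=c+a/y$ with $a,c>0$,
\[
\CC^*(b,x)=1+\log\Big(1+\frac a{cx}\Big),\qquad \CC^\infty(b,x)=1+\frac a{cx},
\]
and $\LL^*(b,x)\sim\log\log(a/(cx))$ as $a/(cx)\to\infty$.
\end{enumerate}
All the lower bounds already hold with one stock, $r=0$ and the volatility cap $J(t,\pi)=|\pi|$.
\end{theorem}

\begin{theorem}\label{thm:var}
Let $r>0$. For the limits \eqref{eq:three}, the bounds \eqref{eq:main} hold with
\[
C(x)=\begin{cases}
1+\dfrac ax+\max\{2,(1+z)^2\}\log\Big(1+\dfrac a{r\tau x}\Big)&\text{for VaR and TVaR},\\[2ex]
1+\dfrac ax\Big(11+\dfrac6{r\tau}\Big)&\text{for LEL}.
\end{cases}
\]
Suppose that the limit can bind, that is, $f(v^2,v)>0$ for some $v>0$; this is the case if $z^2>2r\tau$. Then there are $\eps>0$ and a market with deterministic coefficients in which, for every large $x$, some admissible $\pi$ and some stopping time $T\le2$ satisfy $\EE[X^\pi(T)/X^*(T)]\ge1+\eps/x$.
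\end{theorem}

\begin{remark}
The ergodicity assumption of \cite{PZ} says that $t^{-1}\int_0^t\phi(|\ld|)\,du$ has a finite limit $Z(\phi)$ for each continuous $\phi\ge0$ of at most quadratic growth. The function $\delta(\cdot)=\delta(\cdot,\infty)$ is continuous. Indeed, its defining condition is closed, and by convexity it holds strictly for $s<\delta(v)$. Theorem \ref{thm:main}(2) therefore recovers the growth optimality proved in \cite{PZ}, with the rate
\[
r+Z\big(v^2(\delta(v)-\tot\delta(v)^2)\big).
\]
The arXiv version of \cite{PZ} states the rate as $r+Z(v^2\delta(v))$, which omits the It\^o correction. With constant coefficients and a slack constraint, the rate must be $r+\tot|\ld|^2$.
\end{remark}

\subsection{Some explicit examples}
\begin{example}\
\begin{enumerate}
\item The function $h(y)=1/\log y$ for $y>1$, with $h=\infty$ on $(0,1]$, is allowed in \cite{PZ} and violates \eqref{eq:test}. The two strategies then have equal growth rates, yet $X^*/X^\infty\to\infty$ in the markets of Theorem \ref{thm:main}(3). The limits \eqref{eq:three} satisfy \eqref{eq:test}.
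\item Take \eqref{eq:dollar} with $c=10^{-3}$, which is about ten trading days of interest at $2.5\%$, and a limit of $1\%$ of the initial wealth. Then $\CC^*\approx3.4$ and $\CC^\infty=11$. For any budget \eqref{eq:dollar}, $\CC^*=1+\log\CC^\infty$.
\end{enumerate}
\end{example}

\section{Analysis}

Throughout, $\nu(t,y)=\ld(t)-p(t,y)$ and $\eta(t,y)=\nu(t,y)\cdot p(t,y)$. We allow $y=\infty$ when $b(\infty)>0$. If $b(y)=\infty$, then $\nu(t,y)=0$ and $\eta(t,y)=0$.

\subsection{Properties of the constraint sets}

\begin{lemma}\label{lem:basic}
We have $\eta\ge0$, and the following hold for $\pi\in K(t,s)$.
\begin{enumerate}
\item If $b(s)\le b(y)$, then $\nu(t,y)\cdot(\pi-p(t,y))\le0$. If $b(s)<\infty$, then
\begin{equation}\label{eq:key}
\nu(t,y)\cdot(\pi-p(t,y))\le\Big(\frac{b(s)}{b(y)}-1\Big)^+\eta(t,y).
\end{equation}
\item $\tot|p(t,s)-\pi|^2\le g(t,s)-q(t,\pi)$. In particular, $|p|^2\le2g\le|\ld|^2$ and
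\begin{equation}\label{eq:holder}
|p(t,s)-p(t,y)|^2\le2\big(g(t,s)-g(t,y)\big)\quad\text{for }s\le y .
\end{equation}
\item If $s\le y$ and $b(s)<\infty$, then $g(t,y)\le g(t,s)\le g(t,y)\,b(s)/b(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The projection satisfies $\nu(t,y)\cdot(\pi'-p(t,y))\le0$ for all $\pi'\in K(t,y)$. Taking $\pi'=0$ gives $\eta\ge0$, and taking $\pi'=\pi$ settles the case $b(s)\le b(y)$. If $\theta=b(y)/b(s)\in(0,1]$, convexity and $J(t,0)=0$ give
\begin{equation}\label{eq:scale}
\theta K(t,s)\subseteq K(t,y).
\end{equation}
The choice $\pi'=\theta\pi$ now yields \eqref{eq:key}. For (2), use the identity
\[
g(t,s)-q(t,\pi)=\nu(t,s)\cdot(p(t,s)-\pi)+\tot|p(t,s)-\pi|^2 ,
\]
and then take $\pi=0$ or $\pi=p(t,y)$. For (3), the sets are nested, and \eqref{eq:scale} gives $g(t,y)\ge q(t,\theta p(t,s))\ge\theta g(t,s)$.
\end{proof}

\subsection{Structure of the projections}
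In this subsection the constraint is in class (S). The collinearity in the first lemma is due to \cite{PZ}.

\begin{lemma}\label{lem:ray}
We have $p(t,y)=\delta(|\ld(t)|,y)\ld(t)$. If $p(t,y)\ne\ld(t)$, then $J(t,p(t,y))=b(y)$, and $|\pi|\le|p(t,y)|$ for all $\pi\in K(t,y)$.
\end{lemma}

\begin{proof}
Assume that $\ld\notin K(t,y)$, since otherwise the claim is trivial. If $\pi\in K(t,y)$, then $|\pi|\ld/|\ld|$ has the same norm as $\pi$, and its inner product with $\ld$ is at least as large. Hence it lies in $K(t,y)$ and is at least as close to $\ld$. It remains to note that $\{s\ge0:s\ld\in K(t,y)\}$ is the interval $[0,\delta(|\ld|,y)]$, and that the constraint is active at its right endpoint.
\end{proof}

\begin{lemma}\label{lem:vol}
Let $r>0$ and $h(\ell)<\infty$. There is a constant $H$, depending only on $(f,h,r,\ell)$, such that
$|\pi|^2\le H\big(r+|p(t,y)|^2\big)$ for all $\pi\in K(t,\ell)$ and all $y>0$.
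\end{lemma}

\begin{proof}
Suppose that $p(t,y)\ne\ld$. By \eqref{eq:scale}, $\pi\,b(\infty)/b(\ell)\in K(t,\infty)\subseteq K(t,y)$, so Lemma \ref{lem:ray} gives $|\pi|\le|p(t,y)|\,b(\ell)/b(\infty)$. If instead $p(t,y)=\ld$, then \eqref{eq:coercive} gives $\kappa_1|\pi|^2\le\kappa_2|\pi||\ld|+\kappa_3+h(\ell)$. Hence
$|\pi|^2\le(\kappa_2/\kappa_1)^2|p(t,y)|^2+2(\kappa_3+h(\ell))/\kappa_1$.
\end{proof}

\begin{lemma}\label{lem:bind}
Suppose that $|\ld(t)|=v$ and $f(v^2,v)>h(\infty)$, and write $\bar p(y)=|p(t,y)|=v\delta(v,y)$. There are $y_0,\beta>0$, depending only on $(f,h,v)$, such that for $y_0\le s\le y\le\infty$,
\[
v-\bar p(s)\ge\beta,\qquad \bar p(s)-\bar p(y)\ge\beta\big(h(s)-h(y)\big).
\]
\end{lemma}

\begin{proof}
Choose $y_0$ with $h(y_0)<f(v^2,v)$. For $s\ge y_0$ we have $0<\bar p(\infty)\le\bar p(s)\le\bar p(y_0)<v$ and $f(v\bar p(s),\bar p(s))=h(s)$. The convex function $u\mapsto f(vu,u)$ is Lipschitz on $[\bar p(\infty),v]$, which gives the second inequality.
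\end{proof}

\subsection{The candidate optimal strategy}

\begin{lemma}\label{lem:exist}
For every risk functional and every budget, equation \eqref{eq:wealth} with the feedback $\pi(t)=p(t,X(t))$ has a unique positive solution $X^*$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
The equation for $Y=\log X$ is $dY=(r+g(t,e^Y))\,dt+p(t,e^Y)\cdot dW$. Let
\[
T_N=N\wedge\inf\{t:|\ld(t)|+|J(t,\ld(t))|>N\},
\]
so that $T_N\to\infty$. For $t<T_N$, replacing $b$ by $b_N=b\wedge N$ does not change $p$, because both projections equal $\ld$ when $b(y)\ge N$. Lemma \ref{lem:basic}, applied to $b_N$, gives
\[
\tot|p(t,s)-p(t,y)|^2\le|g(t,s)-g(t,y)|\le\tot N^2\,|\log b_N(s)-\log b_N(y)| .
\]
Set the coefficients to zero from $T_N$ on, and evaluate them at $(-N)\vee Y\wedge N$. Lemma \ref{lem:YW} then gives a unique solution. By uniqueness, these solutions agree until time $T_N$ or until $|Y|$ reaches $N$. They do not explode, since $|p|^2\le2g\le|\ld|^2$.
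\end{proof}

By construction, $\pi^*$ is admissible. So is $\pi^\infty$, because $K(t,\infty)\subseteq K(t,y)$ for every $y$.

\subsection{Transience and growth}
We use a standard consequence of the Dambis--Dubins--Schwarz theorem. Let $M$ be a continuous local martingale, and let $D$ be a nondecreasing process with $\langle M\rangle\le2D$. Then, a.s.,
\begin{equation}\label{eq:lln}
M\text{ converges on }\{D(\infty)<\infty\},\qquad M/D\to0\text{ on }\{D(\infty)=\infty\}.
\end{equation}

\begin{lemma}\label{lem:growth}
Under the assumptions of Theorem \ref{thm:main}, $X^*(t)\to\infty$ a.s., and both $\log X^*/\Gamma$ and $\log X^\infty/\Gamma$ tend to $1$ a.s.
\end{lemma}

\begin{proof}
Put $\Gamma^*(t)=\int_0^t(r+g(u,X^*(u)))\,du\ge rt$. The local martingale $\log(X^*/x)-\Gamma^*$ has quadratic variation at most $2\Gamma^*$, by Lemma \ref{lem:basic}(2). Thus \eqref{eq:lln} gives $\log X^*/\Gamma^*\to1$, and in particular $X^*\to\infty$. In the same way, $\log X^\infty/\Gamma\to1$. Since $b(X^*)/b(\infty)\to1$, Lemma \ref{lem:basic}(3) gives $\Gamma^*/\Gamma\to1$.
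\end{proof}

\subsection{Proving optimality}
Fix an admissible $\pi$. Write $X=X^\pi$, $U=1/X^*$ and $R=XU$. The symbols $\nu$ and $\eta$, without arguments, are evaluated at $(t,X^*(t))$. It\^o's formula gives
\begin{equation}\label{eq:U}
dU=-U(r+\eta)\,dt-U\pi^*\cdot dW,\qquad dR=R(\pi-\pi^*)\cdot(\nu\,dt+dW).
\end{equation}
More generally, let $\vp$ be $C^1$ and piecewise $C^2$. The drift of $\vp(X)U$ is
\begin{equation}\label{eq:drift}
U\Big[X\vp'(X)\,\nu\cdot(\pi-\pi^*)+\tot X^2\vp''(X)|\pi|^2-\big(\vp(X)-X\vp'(X)\big)(r+\eta)\Big].
\end{equation}
The same formulas hold with $(\pi^\infty,X^\infty)$ in place of $(\pi^*,X^*)$, if $\nu$ and $\eta$ are evaluated at $(t,\infty)$.

\begin{lemma}\label{lem:comp}
Let $m:(0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and suppose that $\Psi(y)=\int_y^\infty m(u)u^{-2}\,du$ is finite. Then
\[
\Psi(X^*(t))+\int_0^tU\,m(X^*)(r+\eta)\,du
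\]
is a local supermartingale.
\end{lemma}

\begin{proof}
The function $u\mapsto\Psi(1/u)$ has the continuous nonincreasing derivative $m(1/u)$, so it is concave. Apply the It\^o--Tanaka formula to this function of $U$, and use \eqref{eq:U}.
\end{proof}

For $\ell\ge0$, define
\[
m_\ell(y)=\sup_{s>\ell}s\Big(\frac{b(s)}{b(y)}-1\Big)^+,\qquad \Psi_\ell(y)=\int_y^\infty\frac{m_\ell(u)}{u^2}\,du .
\]
We use these when $\ell>0$ and $b(\ell)<\infty$, and when $\ell=0$ and $b$ is finite. The function $m_\ell$ is nondecreasing, and only $s\le y$ matter in the supremum. If it is finite, it is also continuous, because $sb(s)$ is then bounded on bounded subsets of $(\ell,\infty)$ and $1/b$ is continuous. By \eqref{eq:key},
\begin{equation}\label{eq:gain}
X\,\nu\cdot(\pi-\pi^*)\le m_\ell(X^*)\,\eta\qquad\text{whenever }X\ge\ell .
\end{equation}

\begin{lemma}\label{lem:finite}
If $b(\infty)>0$, $\ell>0$ and $b(\ell)<\infty$, then $\Psi_\ell$ is bounded. Under \eqref{eq:G}, $\Psi_0$ is finite.
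\end{lemma}

\begin{proof}
For $\ell\le s\le y$ we have $s(b(s)-b(y))\le\int_\ell^yv|b'(v)|\,dv$. By Fubini's theorem,
\[
\int_0^\infty\frac{m_\ell(y)}{y^2}\,dy\le\frac1{b(\infty)}\int_\ell^\infty|b'(v)|\,dv=\frac{b(\ell)}{b(\infty)}-1 .
\]
For the second claim, note that $m_0\le m_1+\sup_{s\le1}sb(s)/b(\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
It suffices to construct a c\`adl\`ag local supermartingale $V\ge R$ with $V(0)\le C(x)$ and $V-R\to0$. Being nonnegative, $V$ is then a convergent supermartingale. The bounds \eqref{eq:main} follow from optional sampling, Jensen's inequality and the maximal inequality.

\smallskip
\noindent\emph{Class} (G). By \eqref{eq:U} and \eqref{eq:gain}, the drift of $R$ is at most $Um_0(X^*)\eta$. By Lemma \ref{lem:comp},
\begin{equation}\label{eq:V}
V=R+\Psi_0(X^*)
\end{equation}
is a local supermartingale. Take $C(x)=1+\Psi_0(x)$. Lemma \ref{lem:growth} gives $V-R\to0$. If $b$ is constant, in either class, this argument applies with $m_0=0$.

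\smallskip
\noindent\emph{Class} (S). A competitor with little wealth may now be unconstrained, so we first flatten its wealth at low levels. Fix $\ell\ge x_0$ with $h(\ell)<\infty$, and let
\begin{equation}\label{eq:floor}
\vp(s)=\tfrac32\ell+\frac{((s-\ell)^+)^2}{2\ell}\quad(s\le2\ell),\qquad \vp(s)=s\quad(s\ge2\ell).
\end{equation}
Then $0\le\vp(s)-s\le\frac32\ell$ and $0\le\vp'\le1$, so $\vp(s)-s\vp'(s)\ge0$. Both derivatives vanish on $(0,\ell)$, and $\tot s^2\vp''(s)\le2\ell$. By \eqref{eq:drift}, \eqref{eq:gain} and Lemma \ref{lem:vol}, the drift of $\vp(X)U$ is at most
\begin{equation}\label{eq:cost}
U\big[m_\ell(X^*)\eta+2\ell H(r+|\pi^*|^2)\big].
\end{equation}
To pay for the second term, put $A=4\ell H+2\ell$ and
\[
\Theta(u)=Au\Big(2+\log\frac2{x_0u}\Big),\qquad 0<u\le2/x_0 .
\]
We have $\Theta\ge0$, $\Theta'\ge A$ and $\Theta''=-A/u$. While $X^*\ge x_0/2$, the drift of $\Theta(U)$ is therefore at most $-AU(r+\tot|\pi^*|^2)$. Let $\Phi(y)=\Psi_\ell(y)+\Theta(1/y)$ for $y\ge x_0/2$, and consider
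\[
V_1=\vp(X)U+\Phi(X^*),\qquad V_2=R+\Phi(x_0/2).
\]
By \eqref{eq:cost} and Lemma \ref{lem:comp}, $V_1$ is a local supermartingale while $X^*\ge x_0/2$. While $X^*\le x_0$ we have $b(X)\le b(X^*)$, so $V_2$ has nonpositive drift by Lemma \ref{lem:basic}(1).

Start with $V=V_1$ if $x\ge x_0$, and with $V=V_2$ otherwise. Switch from $V_1$ to $V_2$ when $X^*$ hits $x_0/2$, and from $V_2$ to $V_1$ when $X^*$ hits $x_0$. The switching times do not accumulate, because $X^*$ is continuous. Every jump of $V$ is downward. Indeed, at $X^*=x_0/2$ we have $V_2\le V_1$ because $\vp(X)\ge X$. At $X^*=x_0$,
\[
V_1-V_2\le\frac{3\ell}{2x_0}+\Phi(x_0)-\Phi(x_0/2)\le\frac{3\ell}{2x_0}-\frac A{x_0}\le0 .
\]
Thus $V$ is a local supermartingale which dominates $R$. We may take
\[
C(x)=1+\frac{3\ell}{2x}+\Phi(x)\quad(x\ge x_0),\qquad C(x)=1+\Phi(x_0/2)\quad(x<x_0).
\]
This function is bounded and tends to $1$. Finally, $X^*\to\infty$, so eventually $V=V_1$ and $0\le V-R\le\frac32\ell U+\Phi(X^*)\to0$.
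\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2) and (3)]
Part (2) follows from the a.s.\ boundedness of $R$ and Lemmas \ref{lem:growth} and \ref{lem:ray}. For (3), write $\log(X^*/X^\infty)=D+M$, where
\[
D(t)=\int_0^t\big(g(u,X^*)-g(u,\infty)\big)\,du,\qquad M(t)=\int_0^t(\pi^*-\pi^\infty)\cdot dW .
\]
By \eqref{eq:holder}, $\langle M\rangle\le2D$. By \eqref{eq:lln}, the ratio has a limit in $(0,\infty)$ on $\{D(\infty)<\infty\}$, and tends to infinity on the complement.

For large $t$ we have $e^{\Gamma/2}\le X^*\le e^{2\Gamma}$. Lemma \ref{lem:basic}(3) then gives
\[
dD\le\frac{b(e^{\Gamma/2})-b(\infty)}{b(\infty)}\,d\Gamma ,
\]
so \eqref{eq:test} implies $D(\infty)<\infty$. In the setting of the converse, put $v=|\ld|$. Lemma \ref{lem:bind} gives, for large $t$,
\[
D'=\big(\bar p(X^*)-\bar p(\infty)\big)\Big(v-\frac{\bar p(X^*)+\bar p(\infty)}2\Big)\ge\beta^2\big(h(e^{2\Gamma})-h(\infty)\big).
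\]
Here $\Gamma$ is linear in $t$, so $D(\infty)=\infty$ if \eqref{eq:test} fails.
\end{proof}

\subsection{The sharp constants}
The lower bounds come from a market whose risk premium appears only when the competitor has fallen behind, and so has the larger budget. At other times the myopic investor holds no stock, while the competitor makes fair bets.

\begin{lemma}\label{lem:lower}
Let $b$ be finite, $0<\theta_-<\theta<\theta_+<1<M$ and $\bar y>x$. Put
\[
k(y)=\theta_-\Big(\frac{b(\theta_+y)}{b(y)}-1\Big),\qquad I(y)=\int_x^yk(u)\frac{du}u .
\]
For each large $\Lambda$, there are a one-stock market with $r=0$ and $J(t,\pi)=|\pi|$, an admissible strategy, and a finite stopping time $T$ such that $\theta_-\le R(T)\le M$ and, as $\Lambda\to\infty$,
\begin{equation}\label{eq:lower}
\EE[R(T)]\ge1+I(\bar y)\,\PP[R(T)<M]-o(1).
\end{equation}
\end{lemma}

\begin{proof}
Take $n=d=1$ and $\sigma=1$. Let $T$ be the first time at which $R\notin(\theta_-,M)$ or $X^*\notin(x/2,\bar y)$. The competitor uses $\pi=b(X)$ until $T$, and $\pi=0$ afterwards. The risk premium starts at $\ld=0$. It is switched to $\Lambda$ whenever $R$ hits $\theta$, and back to $0$ whenever $R$ hits $\theta_+$. After $T$ it is $0$.

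Before $T$, both wealths lie in $[\theta_-x/2,M\bar y]$. On this interval $b$ is Lipschitz, with values in some $[\underline b,\bar b]\subset(0,\infty)$. Take $\Lambda\ge\bar b$, and let $\OO=\{t<T:\ld(t)=\Lambda\}$. Then $\pi^*=b(X^*)$ on $\OO$, and $\pi^*=\nu=0$ elsewhere. The pair $(X,X^*)$ is constructed phase by phase from equations with Lipschitz coefficients. These coefficients are bounded, so the switching times do not accumulate.

On $\OO$, the drift of $\log X^*$ is at least $\Lambda\underline b/2$. Since $\log X^*$ is bounded up to $T$, optional stopping shows that the Lebesgue measure of $\OO$ satisfies
\begin{equation}\label{eq:on}
\EE|\OO|=O(1/\Lambda).
\end{equation}
Before $T$, the drift of $\log X$ is at most $\Lambda\bar b\,\mathbf 1_\OO-\underline b^2/2$. The same argument then gives $\EE T<\infty$.

On $\OO$ we have $\theta_-\le R\le\theta_+$. By \eqref{eq:U}, the drift of $R$ there is
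\[
R\Big(\frac{b(X)}{b(X^*)}-1\Big)\eta\ \ge\ k(X^*)\,\eta\ \ge\ 0 .
\]
Off $\OO$ it is zero. The drift of $\log X^*$ is $\eta+\tot(\pi^*)^2$, and $k$ is locally Lipschitz. Hence the drift of $I(X^*)$ is $k(X^*)\eta+O(1)\mathbf 1_\OO$, uniformly in $\Lambda$. All volatilities are bounded and $\EE T<\infty$, so optional stopping and \eqref{eq:on} give
\begin{equation}\label{eq:compare}
\EE[R(T)]\ge1+\EE[I(X^*(T))]-O(1/\Lambda).
\end{equation}

By \eqref{eq:on} and Doob's inequality, the martingale parts of $R$ and $\log X^*$ accumulated on $\OO$ tend to zero uniformly in probability. Both processes have nonnegative drift on $\OO$. The ratio $R$ can reach $\theta_-$ only during a phase of $\OO$, which begins at $R=\theta$. Therefore $\PP[R(T)=\theta_-]\to0$. Since $X^*$ is constant off $\OO$, we also have $(x-X^*(T))^+\to0$ in probability. Consequently, outside an event of probability $o(1)$, $R(T)<M$ implies $X^*(T)=\bar y$. As $I$ is continuous and nonnegative on $[x,\bar y]$, \eqref{eq:lower} follows from \eqref{eq:compare}.
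\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(1) The right side of \eqref{eq:sandwich} equals $\Psi_0(x)$. If it is finite, then \eqref{eq:V} is a supermartingale; that argument did not use $r>0$. This proves the upper bound.

For the lower bound we may assume that $\CC^*<\infty$. In Lemma \ref{lem:lower}, Markov's inequality gives $\PP[R(T)=M]\le\CC^*/M$. Letting $\Lambda\to\infty$, we obtain $\CC^*\ge1+I(\bar y)(1-\CC^*/M)$. Now let $M\to\infty$, then $\theta_\pm\to\theta$, and then $\bar y\to\infty$.

Under \eqref{eq:G}, $\CC^*$ is finite by Lemma \ref{lem:finite}. Conversely, the inequality $u-1\ge\log u$ gives, for $Y>x/\theta$,
\[
\int_x^Yk_\theta(y)\frac{dy}y\ge\theta\Big(\int_{\theta x}^x-\int_{\theta Y}^Y\Big)\log b(y)\frac{dy}y\ge\theta\log\frac1\theta\,\log\frac{b(x)}{b(\theta Y)} .
\]
So $\CC^*=\infty$ if $b(\infty)=0$. Also,
\[
\int_x^{2x}k_\theta(y)\frac{dy}y\ge\theta\Big(\frac{b(2\theta x)}{b(x)}-1\Big)\log2 ,
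\]
which is unbounded in $\theta$ if $\sup_{y\le1}yb(y)=\infty$.

\smallskip
(2) Here $k_\theta(y)=(\theta^{1-\gamma}-\theta)\,a/(cy^\gamma+a)$ is a product, so the two sides of \eqref{eq:sandwich} agree. The formula follows from
\[
\sup_{0<\theta<1}(\theta^{1-\gamma}-\theta)=\gamma(1-\gamma)^{(1-\gamma)/\gamma},\qquad
\int_x^\infty\frac a{cy^\gamma+a}\frac{dy}y=\frac1\gamma\log\Big(1+\frac a{cx^\gamma}\Big).
\]

\smallskip
(3) The value of $\CC^*$ is the case $\gamma=1$ of (2). For $\CC^\infty$, apply \eqref{eq:drift} to $X^\infty$ and $\vp(s)=s+a/c$. By \eqref{eq:key} with $y=\infty$, the bracket is at most $\frac ac\eta-\frac ac(r+\eta)\le0$. Hence $(X+a/c)/X^\infty$ is a supermartingale, and $\CC^\infty\le1+a/(cx)$.

For the reverse inequality, take one stock, $r=0$, $J=|\pi|$ and $\ld\equiv\Lambda>c$, so that $\pi^\infty=c$. Let the competitor use $\pi=b(X)$ until $T=1\wedge\inf\{t:X(t)=x/2\}$. On $[0,T]$,
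\[
X+\frac ac=\Big(1+\frac a{cx}\Big)X^\infty,\qquad X^\infty(t)=x\exp\big((c\Lambda-\tot c^2)t+cW(t)\big).
\]
As $\Lambda\to\infty$, $\PP[T=1]\to1$ and $X^\infty(1)\to\infty$. So $X(T)/X^\infty(T)\to1+a/(cx)$ in probability, and Fatou's lemma gives the claim.

Finally, put $L=\log(1+a/(cx))$. Jensen's inequality gives $\LL^*\le\log(1+L)$. In Lemma \ref{lem:lower}, take $(\theta_-,\theta,\theta_+)=(\frac13,\frac12,\frac23)$, so that $I(\infty)=L/6$. For large $L$, choose $M=L/\log L$, and choose $\bar y$ with $I(\bar y)=L/7$. Since $\EE[R(T)]\le M$, \eqref{eq:lower} gives $\PP[R(T)<M]\le7/\log L+o(1)$. Letting $\Lambda\to\infty$, we get
\[
\LL^*\ge\Big(1-\frac7{\log L}\Big)\log M-\log3\ge\log L-\log\log L-9 .
\]
Thus $\LL^*\sim\log L$.
\end{proof}

\subsection{The VaR, TVaR and LEL constraints}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Here $b=r\tau+h$ and $h(y)\ge a/y$. Put $\ell=2a$. For $s\ge\ell$ we have $sh(s)\le2a\log2\le2a$. Hence, by \eqref{eq:key},
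\begin{equation}\label{eq:high}
X\,\nu\cdot(\pi-\pi^*)\le\frac{2a\,\eta}{r\tau+a/X^*}\qquad\text{whenever }X\ge\ell .
\end{equation}

\noindent\emph{VaR and TVaR.} Suppose that $\nu\ne0$. By Lemma \ref{lem:ray}, the vectors $\pi^*$ and $\nu$ are positive multiples of $\ld$, and the constraint is active. Thus $\eta=|\pi^*||\nu|$, and \eqref{eq:w} gives
\[
b(X^*)=w(\sqrt\tau|\pi^*|)-\tau|\pi^*|(|\pi^*|+|\nu|)\le\sqrt\tau|\pi^*|\big(1+z-\sqrt\tau|\nu|\big).
\]
Multiply by $|\nu|^2$ and use $u(1+z-u)\le(1+z)^2/4$. This yields
\begin{equation}\label{eq:nu}
4|\nu|^2\le\frac{(1+z)^2\,\eta}{r\tau+a/X^*},
\end{equation}
which also holds when $\nu=0$.

Now take $\vp(s)=s+(s\wedge\ell)-(s\wedge\ell)^2/(2\ell)$. It is concave, with $\vp(0)=0$, $1\le\vp'\le2$ and $s\le\vp(s)\le s+a$. In particular, $\vp(s)-s\vp'(s)\ge0$. For $X<\ell$, the bracket in \eqref{eq:drift} is at most
\[
2X|\pi||\nu|-\frac{X^2|\pi|^2}{2\ell}\le2\ell|\nu|^2=4a|\nu|^2 .
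\]
For $X>\ell$ we have $\vp'=1$ and $\vp''=0$. By \eqref{eq:high} and \eqref{eq:nu}, the drift of $\vp(X)U$ is therefore at most $Um(X^*)\eta$, where
\[
m(y)=\frac{\kappa a}{r\tau+a/y},\qquad\kappa=\max\{2,(1+z)^2\}.
\]
Lemma \ref{lem:comp} shows that $\vp(X)U+\kappa\log(1+aU/(r\tau))$ is a supermartingale. It dominates $R$, and its initial value is at most the stated constant.

\smallskip
\noindent\emph{LEL.} If $X\ge\ell$, then \eqref{eq:w} gives $|\pi|^2\le2b(\ell)/\tau$, where $b(\ell)=r\tau+\log2$. With $\vp$ as in \eqref{eq:floor}, the drift of $\vp(X)U$ is at most
\[
U\Big[\frac{2a}{r\tau}\,\eta+\frac{8a\,b(\ell)}\tau\Big]\le Um\,(r+\eta),\qquad m=\frac{8a\,b(\ell)}{r\tau}.
\]
So $(\vp(X)+m)U$ is a supermartingale. Its initial value is at most $1+(3a+m)/x$, and $3a+m\le a(11+6/(r\tau))$.

\smallskip
\noindent\emph{The lower bound.} If $z^2>2r\tau$, then \eqref{eq:w} gives $f(v^2,v)>0$ at $v=z/\sqrt\tau$. Fix any $v>0$ with $f(v^2,v)>0$. Take one stock with $\sigma=1$ and $\ld(t)=v\mathbf 1_{\{t>1\}}$. On $[0,1]$ we have $\pi^*=0$, so $X^*(1)=xe^r$. On this interval let the competitor hold a constant $\pi_0>0$ with $f(0,\pi_0)\le0$. Then $R(1)=\exp(\pi_0W(1)-\pi_0^2/2)$ has mean $1$.

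Let $B=\{\frac14\le R(1)\le\frac13\}$, and put $T=1$ off $B$. On $B$, let $T$ be the minimum of $2$ and the first time after $1$ at which $R\notin(\frac18,\frac12)$ or $X^*/X^*(1)\notin(\frac12,2)$. On $(1,T]$ the competitor uses $\pi=\bar p(X^*/2)$, with $\bar p$ as in Lemma \ref{lem:bind}. This is admissible, because $X\le X^*/2$ there. After $T$ it uses $\pi=0$.

On $(1,T]$, the drifts and volatilities of $\log R$ and $\log X^*$ are bounded independently of $x$, and $\PP[B]>0$ does not depend on $x$. Hence $\EE[T-1]\ge\eps_0$ for some $\eps_0>0$ independent of $x$. The power series of $h$ shows that $h(y/2)-h(y)\ge a/y$. For large $x$, Lemma \ref{lem:bind} therefore bounds the drift of $R$ on $(1,T]$ from below:
\[
R\big(v-\bar p(X^*)\big)\big(\bar p(X^*/2)-\bar p(X^*)\big)\ge\frac{\beta^2a}{16e^rx}.
\]
It follows that $\EE[R(T)]\ge1+\eps_0\beta^2a/(16e^rx)$.
\end{proof}

\appendix
\section{A technical result}

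The following lemma uses the method of Yamada and Watanabe \cite{YW}, applied to Euler approximations as in Gy\"ongy and R\'asonyi \cite{GR}. We include the proof because our coefficients are random.

\begin{lemma}\label{lem:YW}
Let $B(t,y)\in\R$ and $\Sigma(t,y)\in\R^d$ be bounded, progressively measurable random fields. Suppose that, for a constant $L$ and all $y,y'\in\R$,
\[
|B(t,y)-B(t,y')|+|\Sigma(t,y)-\Sigma(t,y')|^2\le L|y-y'| .
\]
Then $dY=B(t,Y)\,dt+\Sigma(t,Y)\cdot dW$ has a unique adapted continuous solution for each initial value.
\end{lemma}

\begin{proof}
Fix a finite horizon. Define $Y_j$ recursively by
\[
dY_j=B\big(t,Y_j(\lfloor jt\rfloor/j)\big)\,dt+\Sigma\big(t,Y_j(\lfloor jt\rfloor/j)\big)\cdot dW .
\]
Since the coefficients are bounded, $\EE|Y_j(t)-Y_j(\lfloor jt\rfloor/j)|=O(j^{-1/2})$ uniformly in $t$.

For $\eps>0$, choose an even function $\phi\in C^2(\R)$ with bounded second derivative such that $|y|-\eps\le\phi(y)\le|y|$, $|\phi'|\le1$ and $0\le|y|\phi''(y)\le\eps$. Such a function exists because $\int_0^\eps dy/y=\infty$. It\^o's formula for $\phi(\Delta)$, with $\Delta=Y_i-Y_j$, gives
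\[
\EE|\Delta(t)|\le\eps(1+Lt)+L\int_0^t\EE|\Delta(u)|\,du+C_\eps\big(i^{-1/2}+j^{-1/2}\big).
\]
Apply Gronwall's lemma, let $i,j\to\infty$, and then let $\eps\to0$. This shows that $\sup_t\EE|\Delta(t)|\to0$. The coefficients of the equations for $Y_j$ are therefore Cauchy in $L^2(dt\times d\PP)$. By Doob's inequality, $Y_j$ converges uniformly in probability, and the limit solves the equation. For the difference of two solutions, the same estimate holds without the last term, which proves uniqueness.
\end{proof}

\end{document}
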